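# Rearrangement Rules on Product Spaces and Related Correlation Inequalities: A Four Functions Theorem without Order

Claude

*Autonomous unpublished manuscript*

A rule that builds points $\mathbf z^1,\dots,\mathbf z^l$ of $\mathscr X=\mathscr X_1\times\cdots\times\mathscr X_n$ from the coordinates of $\mathbf x^1,\dots,\mathbf x^m$ is called *adapted* if its choice in each coordinate ignores the later coordinates. It is *balanced* for positive weights $a_i,b_j$ if, in each coordinate, the outputs that copy $\mathbf x^i$ have total weight $a_i$. We prove that for every adapted balanced rule and every product of $\sigma$-finite measures, nonnegative integrable functions with $\prod f_i(\mathbf x^i)^{a_i}\le\prod g_j(\mathbf z^j)^{b_j}$ satisfy $\prod(\int f_i)^{a_i}\le\prod(\int g_j)^{b_j}$. The factors need not be ordered, and the rule may be randomized. The four functions theorem and its $2m$ functions extension are the case of sorting. On finite spaces, no other deterministic maps transmit the inequality to all successive marginals under all product measures. Applications include inequalities for marginals of products of bivariate $\mathrm{TP}_2$ kernels, one of which fails for general $\mathrm{MTP}_2$ densities, and weighted Prékopa–Leindler inequalities on $\mathbb Z^n$.

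## 1. Introduction and Overview

A large part of the theory of positive dependence rests on one passage from a pointwise inequality to an integrated one. Let $\mathscr X$ be a product of $n$ totally ordered spaces, equipped with a product measure. The four functions theorem states that, for nonnegative functions,

$$f_1(\mathbf x)f_2(\mathbf y)\le g_1(\mathbf x\vee\mathbf y)\,g_2(\mathbf x\wedge\mathbf y)\ \text{ for all }\mathbf x,\mathbf y\quad\Longrightarrow\quad\int f_1\int f_2\le\int g_1\int g_2. \tag{1.1}$$

It is due to Ahlswede and Daykin [2]. The form (1.1) is Theorem 2.1 of Karlin and Rinott [16]; see also Batty and Bollmann [4]. Karlin and Rinott based on it their theory of $\mathrm{MTP}_2$ densities, those with $f(\mathbf x)f(\mathbf y)\le f(\mathbf x\vee\mathbf y)f(\mathbf x\wedge\mathbf y)$. In two variables this property is called $\mathrm{TP}_2$.

Two extensions of (1.1) are closest to our subject. Rinott and Saks [24] and Aharoni and Keich [1] proved the $2m$ functions theorem,

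$$\prod_{i=1}^m f_i(\mathbf x^i)\le\prod_{j=1}^m g_j(\mathbf z^j)\ \text{ for all }\mathbf x^1,\dots,\mathbf x^m\quad\Longrightarrow\quad\prod_{i=1}^m\int f_i\le\prod_{j=1}^m\int g_j, \tag{1.2}$$

where $z^j_k$ is the $j$th largest of $x^1_k,\dots,x^m_k$. Halikias, Klartag, and Slomka [13] kept four functions, but replaced $\vee$ and $\wedge$ on $\mathbb Z^n$ by a sum-preserving pair of operations subject to translation equivariance and a triangular monotonicity condition. They thereby united (1.1) with the discrete Prékopa–Leindler inequality of Klartag and Lehec [17]. General pairs of maps were considered earlier in [3], and transport proofs and variants appear in [12, 20, 25].

We ask which operations can take the place of sorting, for any number of functions, any positive exponents, and all product measures. Suppose that each output coordinate $z^j_k$ is a copy of one of $x^1_k,\dots,x^m_k$, and that

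- (A) the choice depends only on the first $k$ coordinates of the inputs;
- (B) for each $i$ and $k$, the weights $b_j$ of the outputs that copy $x^i_k$ add up to $a_i$.

Our main result (Theorem 2.1) is that *under (A) and (B), nonnegative integrable functions on any finite product of $\sigma$-finite measure spaces satisfy*

$$\prod_{i=1}^m f_i(\mathbf x^i)^{a_i}\le\prod_{j=1}^l g_j(\mathbf z^j)^{b_j}\ \text{ for all inputs}\quad\Longrightarrow\quad\prod_{i=1}^m\Big(\int f_i\Big)^{a_i}\le\prod_{j=1}^l\Big(\int g_j\Big)^{b_j}. \tag{1.3}$$

No order, monotonicity, or group structure is assumed. The choice may also be random. Then (B) is needed only on average, and $g_j(\mathbf z^j)$ is replaced by its geometric mean.

Besides (1.1) and (1.2), the theorem has the following consequences.

(i) For $n=1$, the hypothesis of (1.2) can be weakened to

$$\prod_{i=1}^m f_i(x^i)\le\max_\pi\prod_{j=1}^m g_j(x^{\pi(j)}), \tag{1.4}$$

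where $\pi$ runs over all permutations.

(ii) Let $\mathbf X$ be a subvector of a random vector whose density is a product of bivariate $\mathrm{TP}_2$ kernels, for instance an $\mathrm{MTP}_2$ normal vector. Then the probabilities $p_S=P\{X_k>c_k\text{ for all }k\in S\}$ satisfy

$$p_{12}\,p_{13}\,p_{14}\,p_{23}\,p_{24}\le p_1\,p_2\,p_{34}\,p_{123}\,p_{124}. \tag{1.5}$$

This inequality is false for some $\mathrm{MTP}_2$ distributions.

(iii) Let $\sum a_i=1$, and let $\mathbf U$ have components uniform on $[0,1)$. If nonnegative summable functions on $\mathbb Z^n$ satisfy

$$\sum_i a_i\log f_i(\mathbf x^i)\le E\log g\Big(\Big\lfloor\sum_i a_i\mathbf x^i+\mathbf U\Big\rfloor\Big)\quad\text{for all }\mathbf x^1,\dots,\mathbf x^m, \tag{1.6}$$

then $\prod_i(\sum f_i)^{a_i}\le\sum g$.

The theorem is sharp in three respects. Condition (A) cannot be dropped, even for four functions on $\{0,1\}^2$. Condition (1.4) is necessary if the conclusion is to hold for all measures and all $L^p$ norms. Finally, on finite spaces the deterministic maps for which the hypothesis of (1.3) is always inherited by the successive marginals are exactly those covered by the theorem.

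Other refinements of (1.1) concern coefficientwise inequalities [7, 9], Schur positivity [6, 19], cases of equality [8], and nondistributive lattices [21]. They go in different directions and are not contained in our results.

The paper is arranged as follows. Section 2 proves (1.3) and its converse in one dimension. Section 3 treats marginals, the characterization of rules, and classes of densities compatible with a rule. Section 4 derives probability inequalities, including (1.5). Section 5 deals with $\mathbb Z^n$.

## 2. Concept and Properties of Adapted Balanced Rules

Let $(\mathscr X_k,\sigma_k)$, $k=1,\dots,n$, be $\sigma$-finite measure spaces with product $(\mathscr X,\sigma)$. Integrals are taken with respect to $\sigma$. The functions $f_1,\dots,f_m$ and $g_1,\dots,g_l$ are measurable with values in $[0,\infty)$, and $\log0=-\infty$. We fix positive numbers $a_1,\dots,a_m$, $b_1,\dots,b_l$ and write $\underline{\mathbf x}=(\mathbf x^1,\dots,\mathbf x^m)\in\mathscr X^m$. The successive marginals of a function $h\ge0$ are

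$$h^{(k)}(\mathbf x)=\int h(x_1,\dots,x_k,y_{k+1},\dots,y_n)\,d\sigma_{k+1}(y_{k+1})\cdots d\sigma_n(y_n),$$

so that $h^{(n)}=h$ and $h^{(0)}=\int h$.

**Definition 2.1.** A *rule* $T$ consists of a probability space $(\Omega,Q)$ and measurable labels $\iota_{jk}:\mathscr X^m\times\Omega\to\{1,\dots,m\}$, for $j\le l$ and $k\le n$. Its *outputs* are the points $\mathbf z^j=\mathbf z^j(\underline{\mathbf x},\omega)$ with coordinates $z^j_k=x_k^{\iota_{jk}}$. The rule is *adapted* if $\iota_{jk}$ depends only on $\omega$ and the first $k$ coordinates of $\mathbf x^1,\dots,\mathbf x^m$. It is *balanced* if

$$\sum_j b_j\,Q\{\iota_{jk}(\underline{\mathbf x},\cdot)=i\}=a_i\qquad\text{for all }i,\ k,\ \underline{\mathbf x}. \tag{2.1}$$

When $\Omega$ is a single point, these are conditions (A) and (B). Balance implies that for every real function $\varphi$ on $\mathscr X_k$,

$$\sum_j b_j\,E_Q\,\varphi(z^j_k)=\sum_i a_i\,\varphi(x^i_k). \tag{2.2}$$

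In particular $\sum a_i=\sum b_j$. We write $f\prec_T g$ if

$$\sum_i a_i\log f_i(\mathbf x^i)\le\sum_j b_j\,E_Q\log g_j(\mathbf z^j)\qquad\text{for all }\underline{\mathbf x}\in\mathscr X^m. \tag{2.3}$$

For given $\underline{\mathbf x}$ the outputs take finitely many values, so these expectations are finite sums.

With two functions on each side, unit exponents, and no randomization, the theorem below can be obtained from the classical pairing argument and induction of [16] and [13]. The case (1.2) can be reduced to two-point factors by embedding chains in cubes. That embedding respects sorting but not a general rearrangement, so we proceed differently.

Our tool is the exponential race, also known as the Gumbel-max identity; see de Haan [10] and Li and El Gamal [18]. Hazan and Jaakkola [14] iterated it coordinate by coordinate to represent a partition function. The plan of driving all the functions with one noise, optimally on the left and suboptimally on the right, follows Borell [5] and Klartag and Lehec [17].

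**Theorem 2.1.** *Let $T$ be an adapted balanced rule, and let $f_i$, $g_j$ be integrable with $f\prec_T g$. Then*

$$\prod_{i=1}^m\Big(\int f_i\Big)^{a_i}\le\prod_{j=1}^l\Big(\int g_j\Big)^{b_j}. \tag{2.4}$$

*Proof.* We may assume $\int f_i>0$ for all $i$. Choose measurable $w_k:\mathscr X_k\to(0,\infty)$ with $\int w_k\,d\sigma_k=1$. Replace $\sigma_k$ by $w_k\sigma_k$, and divide every function by $\prod_k w_k(x_k)$. The integrals do not change, and by (2.2) neither does the hypothesis. Thus we may take the $\sigma_k$ to be probability measures. Replacing $g_j$ by $g_j+\varepsilon$ and letting $\varepsilon\downarrow0$ at the end, we may also assume $g_j>0$.

*The race.* For each $k$, let $\xi_{k1},\xi_{k2},\dots$ be independent with law $\sigma_k$, and let $0<\Gamma_{k1}<\Gamma_{k2}<\cdots$ be the arrival times of an independent Poisson process of unit rate. Take the sequences $\Pi_k=(\xi_{kr},\Gamma_{kr})_{r\ge1}$ independent for different $k$.

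Let $u\ge0$ have integral $H\in(0,\infty)$ under $\sigma_k$. Almost surely all the $u(\xi_{kr})$ are finite. The number of indices $r$ with $\Gamma_{kr}\le t\,u(\xi_{kr})/H$ is Poisson with mean $t$. Hence $\inf_r\Gamma_{kr}H/u(\xi_{kr})$ is almost surely attained and has the standard exponential law.

For a function $h\ge0$ on $\mathscr X$, put

$$M_k(h,\mathbf y)=\inf_r\ \Gamma_{kr}\,\frac{h^{(k-1)}(y_1,\dots,y_{k-1})}{h^{(k)}(y_1,\dots,y_{k-1},\xi_{kr})}. \tag{2.5}$$

Conditioning on $\Pi_1,\dots,\Pi_{k-1}$ gives the following fact.

> $(*)$ Suppose $Y_1,\dots,Y_{k-1}$ are measurable functions of $\Pi_1,\dots,\Pi_{k-1}$, and $0<h^{(k-1)}(\mathbf Y)<\infty$ almost surely. Then $M_k(h,\mathbf Y)$ is standard exponential. Almost surely the infimum is attained and all the denominators in (2.5) are finite.

*The inputs.* We construct random points $\mathbf X^1,\dots,\mathbf X^m$ one coordinate at a time. Given the first $k-1$ coordinates, let $V_{ik}=M_k(f_i,\mathbf X^i)$. Let $R(i,k)$ be the least index attaining this infimum, and set $X^i_k=\xi_{k,R(i,k)}$.

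By induction and $(*)$, $X^i_k$ is a function of $\Pi_1,\dots,\Pi_k$, we have $0<f_i^{(k)}(\mathbf X^i)<\infty$ almost surely, and $V_{ik}$ is standard exponential. The ratios in (2.5) telescope, so that

$$\sum_k\log V_{ik}=\sum_k\log\Gamma_{k,R(i,k)}+\log\int f_i-\log f_i(\mathbf X^i). \tag{2.6}$$

*The outputs.* Fix $\omega$. Let $\iota_{jk}$ and $\mathbf Z^j$ be the labels and outputs of $T$ at $(\underline{\mathbf X},\omega)$, so that $Z^j_k=\xi_{k,R(\iota_{jk},k)}$. Because $T$ is adapted, $Z^j_1,\dots,Z^j_{k-1}$ are functions of $\Pi_1,\dots,\Pi_{k-1}$.

By induction, $(*)$, and the positivity of $g_j$, we have $0<g_j^{(k)}(\mathbf Z^j)<\infty$ almost surely, and $W_{jk}=M_k(g_j,\mathbf Z^j)$ is standard exponential. Bounding this infimum by its term with $r=R(\iota_{jk},k)$ and telescoping, we get

$$\sum_k\log W_{jk}\le\sum_k\log\Gamma_{k,R(\iota_{jk},k)}+\log\int g_j-\log g_j(\mathbf Z^j). \tag{2.7}$$

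*The comparison.* By Fubini's theorem, for almost every realization of the $\Pi_k$, inequality (2.7) holds for $Q$-almost every $\omega$. For such a realization, (2.1) gives

$$\sum_j b_j\,E_Q\log\Gamma_{k,R(\iota_{jk},k)}=\sum_i a_i\log\Gamma_{k,R(i,k)}.$$

Average (2.7) over $\omega$, sum with weights $b_j$, and subtract the sum of (2.6) with weights $a_i$. The arrival times cancel. Using (2.3) at $\underline{\mathbf X}$, we obtain almost surely

$$\sum_{j,k}b_j\,E_Q\log W_{jk}-\sum_{i,k}a_i\log V_{ik}\le\sum_j b_j\log\int g_j-\sum_i a_i\log\int f_i. \tag{2.8}$$

The logarithm of a standard exponential variable is integrable, with mean $-\gamma$ (Euler's constant). So the left side of (2.8) has expectation $n\gamma(\sum a_i-\sum b_j)=0$. The right side is a constant and is therefore nonnegative, which is (2.4). ∎

**Example 2.1.** *Sorting.* Let the factors carry measurable total orders, and take $l=m$ with unit exponents. Let $\iota_{jk}$ be the index of the $j$th largest of $x^1_k,\dots,x^m_k$, ties being broken by index. This gives (1.2), and for $m=2$ it gives (1.1).

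**Example 2.2.** *Finner's inequality* [11]. Let the $\sigma_k$ be probability measures. Let $g_j$ depend only on the coordinates in a set $S_j$, where $\sum_{j:\,k\in S_j}b_j=1$ for each $k$. Take $f_1=\min(C,\prod g_j^{b_j})$ with $a_1=1$, and $f_2=1$ with $a_2=\sum b_j-1$, omitting $f_2$ if $a_2=0$. Put $\iota_{jk}=1$ for $k\in S_j$ and $\iota_{jk}=2$ otherwise. Letting $C\to\infty$ gives $\int\prod g_j^{b_j}\le\prod(\int g_j)^{b_j}$.

**Corollary 2.1.** *On any $\sigma$-finite measure space, integrable functions satisfying (1.4) for all $x^1,\dots,x^m$ obey $\prod\int f_i\le\prod\int g_j$.*

*Proof.* For $n=1$ every rule is adapted. Take $\iota_{j1}=\pi(j)$, where $\pi$ is the first maximizing permutation in a fixed list. ∎

**Example 2.3.** On $\{1,2,3\}$, let the $f_i$ be the indicators of $\{1,2,3\}$, $\{1,2\}$, $\{3\}$, and let the $g_j$ be the indicators of the three two-point sets. The right side of (1.4) equals one on every nonconstant triple, so (1.4) holds.

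The left side equals one at $(1,1,3)$, $(2,2,3)$, and $(3,1,3)$, whose medians are $1,2,3$ under every ordering of the space. Since each $g_j$ vanishes somewhere, the hypothesis of (1.2) fails however the points and the functions are ordered.

Multiplying the functions by indicators gives a version of Theorem 2.1 for sets.

**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, let $A_i$, $B_j$ be measurable sets such that $\mathbf z^j\in B_j$ for all $j$ and $\omega$ whenever $\mathbf x^i\in A_i$ for all $i$. Then*

$$\prod_i\Big(\int_{A_i}f_i\Big)^{a_i}\le\prod_j\Big(\int_{B_j}g_j\Big)^{b_j}.$$

*Remark 2.1.* When the factors are countable sets or Borel subsets of the line, a rule can be specified by its outputs alone. Suppose that $z^j_k\in\{x^1_k,\dots,x^m_k\}$ is a measurable function of $\omega$ and the first $k$ coordinates, and that (2.2) holds. Enlarge $\Omega$, and choose $\iota_{jk}$ among the indices $i$ with $x^i_k=z^j_k$, with probabilities proportional to $a_i$. Applying (2.2) to the indicator of $\{x^i_k\}$ yields (2.1). So these outputs come from an adapted balanced rule.

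**Example 2.4.** *Adaptedness cannot be omitted.* On $\{0,1\}^2$ with counting measure and unit exponents, let $f_1$, $f_2$, $g_2$ be the indicators of $\{00,10,01\}$, $\{11,10,01\}$, $\{10,01\}$, and let $g_1=1$.

If one of the two inputs lies in $\{10,01\}$, make it $\mathbf z^2$ and make the other $\mathbf z^1$. Send $(00,11)$ to $(01,10)$, and leave the remaining pairs unchanged. This rule is balanced and $f\prec_Tg$, but (2.4) would read $9\le8$.

In one dimension Theorem 2.1 has an exact converse.

**Theorem 2.2.** *Let $n=1$ and $\sum a_i=\sum b_j$. The following are equivalent.*

(i) *$f\prec_Tg$ for some balanced rule $T$.*

(ii) *$\prod_i\|f_i\|_{L^p(\mu)}^{a_i}\le\prod_j\|g_j\|_{L^p(\mu)}^{b_j}$ for all $0<p<\infty$ and all finite positive combinations $\mu$ of point masses.*

*If $l=m$ and all exponents equal one, both are equivalent to (1.4).*

*Proof.* Theorem 2.1 applied to $p$th powers shows that (i) implies (ii).

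Assume (ii), and fix $x^1,\dots,x^m$. Let $\mathscr Q$ be the polytope of nonnegative matrices $(q_{ij})$ with row sums $a_i$ and column sums $b_j$. We claim that some vertex of $\mathscr Q$ satisfies

$$\sum_i a_i\log f_i(x^i)\le\sum_{q_{ij}>0}q_{ij}\log g_j(x^i). \tag{2.9}$$

Suppose first that all $g_j>0$. For real $\theta_1,\dots,\theta_m$, take $\mu=\sum_i e^{p\theta_i}\delta_{x^i}$ in (ii) and let $p\to\infty$. This gives

$$\sum_i a_i\log f_i(x^i)\le\sum_j b_j\max_i\big[\log g_j(x^i)+\theta_i\big]-\sum_i a_i\theta_i.$$

By linear programming duality, the minimum of the right side over $\theta$ equals the maximum over $\mathscr Q$ of $\sum q_{ij}\log g_j(x^i)$. This proves the claim for positive $g_j$. In general, apply it to $g_j+\varepsilon$. One of the finitely many vertices serves for a sequence $\varepsilon\downarrow0$, and that vertex satisfies (2.9).

Now choose the first vertex satisfying (2.9) in a fixed list; this choice is measurable in the inputs. Letting $\iota_{j1}=i$ with probability $q_{ij}/b_j$ gives (i). For unit exponents the vertices are permutation matrices, so (2.9) is (1.4). ∎

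## 3. Marginals and Densities Compatible with a Rule. Properties and Examples

The labels $\iota_{js}$, $s\le k$, of an adapted rule $T$ form a rule $T_k$ on $\mathscr X_1\times\cdots\times\mathscr X_k$. The next result extends Proposition 3.1 of [16].

**Proposition 3.1.** *Let $T$ be adapted and balanced, and let $f\prec_Tg$. If the marginals $f_i^{(k)}$, $g_j^{(k)}$ are finite everywhere, then $f^{(k)}\prec_{T_k}g^{(k)}$.*

*Proof.* Fix the first $k$ coordinates of the inputs. We may assume $f_i^{(k)}(\mathbf x^i)>0$ for all $i$. Carry out the proof of Theorem 2.1 in the coordinates $k+1,\dots,n$ only. For each $\omega$, the first $k$ coordinates of $\mathbf Z^j$ are constants. Thus (2.6) and (2.7) hold with $f_i^{(k)}(\mathbf x^i)$ and $g_j^{(k)}(\mathbf z^j)$ in place of the integrals. The left side of (2.8) still has mean zero, and the right side becomes

$$\sum_j b_jE_Q\log g_j^{(k)}(\mathbf z^j)-\sum_i a_i\log f_i^{(k)}(\mathbf x^i).\qquad∎$$

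This property characterizes our rules. For $1\le k\le n$ and $j\le l$, let $F_{jk}$ be an arbitrary map from $(\mathscr X_1\times\cdots\times\mathscr X_k)^m$ to $\mathscr X_1\times\cdots\times\mathscr X_k$. Consider the statements

$$\prod_i f_i^{(k)}(\mathbf x^i)^{a_i}\le\prod_j g_j^{(k)}\big(F_{jk}(\underline{\mathbf x})\big)^{b_j}\quad\text{for all }\underline{\mathbf x}, \tag{$H_k$}$$

and let $(H_0)$ denote (2.4).

**Theorem 3.1.** *Let the factors be finite sets. The following are equivalent.*

(i) *For all nonnegative functions and all products of finite measures, $(H_n)$ implies $(H_0),\dots,(H_{n-1})$.*

(ii) *The $F_{jn}$ are the outputs of an adapted balanced rule $T$, and the $F_{jk}$ are the outputs of $T_k$.*

*Proof.* Theorem 2.1 and Proposition 3.1 show that (ii) implies (i).

Assume (i). Fix $\underline{\mathbf x}$ and put $\mathbf z^j=F_{jn}(\underline{\mathbf x})$. Let $f_i$ and $g_j$ be the indicators of the points $\mathbf x^i$ and $\mathbf z^j$, so that $(H_n)$ holds. Under counting measure, $(H_k)$ forces the value of $F_{jk}$ at the truncated inputs to be $(z^j_1,\dots,z^j_k)$. In particular $z^j_k$ depends only on the first $k$ coordinates.

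Next give each $t\in\mathscr X_k$ the mass $e^{\varphi(t)}$, keeping counting measure on the other factors. Then $(H_0)$ reads $\sum a_i\varphi(x^i_k)\le\sum b_j\varphi(z^j_k)$. Replacing $\varphi$ by $-\varphi$ gives (2.2), which also forces $z^j_k\in\{x^1_k,\dots,x^m_k\}$. Remark 2.1 completes the proof. ∎

**Definition 3.1.** A function $h:\mathscr X\to[0,\infty)$ is *$T$-positive* if (2.3) holds with every $f_i$ and $g_j$ equal to $h$. A rule is *coordinatewise* if $\iota_{jk}$ depends only on $\omega$ and $x^1_k,\dots,x^m_k$.

For the rule that sorts two points, $T$-positive means $\mathrm{MTP}_2$. A coordinatewise rule is adapted in every order of the coordinates. So the definition and Proposition 3.1 give the following closure properties.

**Proposition 3.2.** *Products of $T$-positive functions are $T$-positive. If $T$ is balanced and coordinatewise, every finite-valued marginal of a $T$-positive function is $T'$-positive, where $T'$ is the restriction of $T$ to the remaining coordinates.*

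We now take real factors. A *lattice identity* is a list of expressions $P_1,\dots,P_l$, built from variables $t_1,\dots,t_m$ by $\vee$ and $\wedge$, such that

$$\sum_j b_jP_j(t_1,\dots,t_m)=\sum_i a_it_i\qquad\text{on }\{0,1\}^m. \tag{3.1}$$

For real arguments, $1\{P_j(t)>c\}=P_j(1\{t_1>c\},\dots,1\{t_m>c\})$. Hence the measures $\sum b_j\delta_{P_j(t)}$ and $\sum a_i\delta_{t_i}$ agree on all half-lines $(c,\infty)$, and so coincide. By Remark 2.1, the points $\mathbf z^j=P_j(\mathbf x^1,\dots,\mathbf x^m)$ are the outputs of a coordinatewise balanced rule. Thus every lattice identity has its own version of (1.1). The original version belongs to $(s\vee t)+(s\wedge t)=s+t$.

The next proposition has a counterpart for Boolean cost functions in the work of Živný, Cohen, and Jeavons [26] on minimization.

**Proposition 3.3.** *Every nonnegative $\mathrm{TP}_2$ kernel $K(s,t)$ is $T$-positive for the rule $T$ of every lattice identity.*

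*Proof.* Only finitely many arguments occur in (2.3), so we may take $s,t\in\{1,\dots,N\}$ and assume $K\not\equiv0$. For $0<\varepsilon<1$, the kernel $\sum_{u,v}\varepsilon^{(s-u)^2}K(u,v)\,\varepsilon^{(v-t)^2}$ is strictly positive, is $\mathrm{TP}_2$ by the Cauchy–Binet formula, and tends to $K$ as $\varepsilon\downarrow0$. We may therefore assume $K>0$. Summing second differences gives

$$\log K(s,t)=\alpha(s)+\beta(t)+\sum_{u,v}c_{uv}\,1\{s>u\}\,1\{t>v\},\qquad c_{uv}\ge0.$$

By (2.2), $\alpha$ and $\beta$ contribute equally to the two sides of (2.3). For the remaining terms, let $\eta,\zeta\in\{0,1\}^m$. Since the $P_j$ are increasing,

$$\sum_j b_jP_j(\eta)P_j(\zeta)\ge\sum_j b_jP_j(\eta\wedge\zeta)=\sum_i a_i\eta_i\zeta_i.\qquad∎$$

**Definition 3.2.** A real random vector is *pairwise generated* if it is a subvector of a vector with density $\prod_{k<s}K_{ks}(y_k,y_s)$, with respect to a product of $\sigma$-finite Borel measures, where the $K_{ks}$ are nonnegative Borel $\mathrm{TP}_2$ kernels.

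Factors depending on one variable can be absorbed in the kernels. Most of the examples in [16, Section 3] are of this type.

**Example 3.1.** *Normal distribution.* A nonsingular normal vector whose inverse covariance matrix $(\lambda_{ks})$ has nonpositive off-diagonal entries is pairwise generated, with kernels $\exp(-\lambda_{ks}y_ky_s)$.

**Example 3.2.** *Chains and ordered variables.* Markov chains with $\mathrm{TP}_2$ transition densities are pairwise generated. So are the order statistics of an i.i.d. sample with a Lebesgue density, with kernels $1\{y_k\le y_{k+1}\}$. So are the ordered roots of a nonsingular Wishart matrix with identity covariance, with kernels $(y_k-y_s)_+$.

**Example 3.3.** *Mixtures.* A density $\int\prod_kK_k(x_k,\theta)\,d\nu(\theta)$, with real $\theta$ and $\mathrm{TP}_2$ kernels, is pairwise generated. Up to factors in one variable, the kernel $\theta^x$ gives the negative multinomial distribution, and $\exp(-\theta e^{-x})$ gives the multivariate logistic distribution.

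## 4. Probability Inequalities for Pairwise Generated Variables

For $\mathrm{MTP}_2$ vectors one has $P(A)P(B)\le P(A\vee B)P(A\wedge B)$; see [16, (1.17b)]. Pairwise generated vectors satisfy such an inequality for every lattice identity.

**Theorem 4.1.** *Let $\mathbf X$ be pairwise generated, and let (3.1) hold. Let $A_i$, $B_j$ be Borel sets such that $P_j(\mathbf x^1,\dots,\mathbf x^m)\in B_j$ for all $j$ whenever $\mathbf x^i\in A_i$ for all $i$. Then*

$$\prod_i P\{\mathbf X\in A_i\}^{a_i}\le\prod_j P\{\mathbf X\in B_j\}^{b_j}. \tag{4.1}$$

*Proof.* By Propositions 3.2 and 3.3, the density of the full vector in Definition 3.2 is $T$-positive. Apply Corollary 2.2 to this density and to the cylinders over $A_i$ and $B_j$. ∎

**Corollary 4.1.** *If $(X_1,X_2,X_3,X_4)$ is pairwise generated, then (1.5) holds for all $c_1,\dots,c_4$.*

*Proof.* Write $\wedge$ as juxtaposition, and put

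$$\begin{gathered}P_1=rs(v\vee tu),\qquad P_2=tuv,\qquad P_3=rt\vee su\vee ruv\vee stv,\\ P_4=r\vee t\vee v,\qquad P_5=s\vee u\vee rv\vee tv.\end{gathered}$$

We check that $\sum P_j=r+s+t+u+v$ on $\{0,1\}^5$.

- If $v=0$, then $P_1+P_3=rt+su$, $P_2=0$, $P_4=r\vee t$, and $P_5=s\vee u$. The total is $r+s+t+u$.
- If $v=1$, then $P_1=rs$, $P_2=tu$, and $P_4=1$. Also $P_3=(r\vee s)(t\vee u)$, so $P_3+P_5=(r\vee s)+(t\vee u)$. The total is $r+s+t+u+1$.

Let $C_S=\{\mathbf x:x_k>c_k\text{ for }k\in S\}$. Take points $r,s,t,u,v$ in $C_{13},C_{14},C_{23},C_{24},C_{12}$, respectively. Then

$$P_1\ge rsv\in C_1,\quad P_2\in C_2,\quad P_3\ge rt\vee su\in C_{34},\quad P_4\ge r\vee t\in C_{123},\quad P_5\ge s\vee u\in C_{124}.$$

The sets $C_S$ are increasing, so (4.1) gives (1.5). ∎

**Example 4.1.** *Inequality (1.5) does not follow from $\mathrm{MTP}_2$.* Identify $\{0,1\}^4$ with the subsets of $\{1,2,3,4\}$. Let $\rho$ be the rank function familiar from the Vámos matroid: $\rho(\emptyset)=0$, $\rho=2$ on singletons, $\rho=3$ on pairs other than $\{3,4\}$, and $\rho=4$ on all remaining sets.

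The function $\rho$ is increasing. For distinct $i,j\notin S$,

$$\rho(S\cup i)+\rho(S\cup j)\ge\rho(S\cup i\cup j)+\rho(S),$$

because for $|S|=0,1,2$ the left side is at least $4,6,8$ and the right side is at most $4,6,8$. So the positive probability function $c\,\varepsilon^{\rho(S)}$, with $0<\varepsilon<1$, is $\mathrm{MTP}_2$ by [16, Proposition 2.1].

With all thresholds equal to $\tfrac12$, we have $c\,\varepsilon^{\rho(S)}\le p_S\le16c\,\varepsilon^{\rho(S)}$. The left side of (1.5) is at least $c^5\varepsilon^{15}$, and the right side is at most $(16c)^5\varepsilon^{16}$. Hence (1.5) fails for small $\varepsilon$.

*Remark 4.1.* For positive $p_S$, (1.5) is Ingleton's inequality [15] for $-\log p_S$. Our choice of it comes from [26], where an equivalent five-term condition separates minima of sums of binary submodular costs from general submodular functions. McQuillan [22] showed by another method that binary log-supermodular functions do not generate all log-supermodular functions under products and sums.

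## 5. Prékopa–Leindler Inequalities on the Integer Lattice

Rounded averages of integers are not rearrangements. They become adapted rearrangements when each integer is written as a sum of zeros and ones. Here the dependence of a rule on earlier coordinates is essential.

Let $(\Omega,Q)$ be a probability space. For $\mathbf x^1,\dots,\mathbf x^m\in\mathbb Z^n$, put $z^j_k=S_{jk}(x^1_k,\dots,x^m_k)$. The map $S_{jk}:\mathbb Z^m\to\mathbb Z$ may depend measurably on $\omega$ and on the first $k-1$ coordinates of the inputs. With $\mathbf 1=(1,\dots,1)$, assume that for all values of these parameters:

- (a) $S_{jk}$ is nondecreasing in each argument;
- (b) $S_{jk}(\mathbf 0)=0$ and $S_{jk}(\mathbf t+\mathbf 1)=S_{jk}(\mathbf t)+1$;
- (c) $\sum_j b_jE_QS_{jk}(\mathbf t)=\sum_i a_it_i$.

By (a) and (b), $\min t_i\le S_{jk}(\mathbf t)\le\max t_i$. So the outputs again take finitely many values for given inputs.

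**Theorem 5.1.** *Under (a)–(c), nonnegative summable functions on $\mathbb Z^n$ that satisfy (2.3) also satisfy (2.4) for counting measure.*

*Proof.* Fix $N$. Order the coordinates $y_{ks}$, $k\le n$, $s\le2N$, of $\{0,1\}^{2Nn}$ lexicographically, and put $\psi(\mathbf y)_k=-N+\sum_sy_{ks}$.

Given $\mathbf y^1,\dots,\mathbf y^m$, let $\mathbf x^i=\psi(\mathbf y^i)$. Let $\mathbf t_{ks}\in\mathbb Z^m$ have components $-N+\sum_{r\le s}y^i_{kr}$, for $0\le s\le 2N$. Define

$$w^j_{ks}=S_{jk}(\mathbf t_{ks})-S_{jk}(\mathbf t_{k,s-1}).$$

This depends only on $\omega$ and on the coordinates up to $(k,s)$.

Since $\mathbf t_{k,s-1}\le\mathbf t_{ks}\le\mathbf t_{k,s-1}+\mathbf 1$, conditions (a) and (b) show that $w^j_{ks}\in\{0,1\}$. They also show that $w^j_{ks}$ equals the common value of the $y^i_{ks}$ when these agree. Condition (c) gives $\sum_jb_jE_Qw^j_{ks}=\sum_ia_iy^i_{ks}$, and at $\mathbf t=\mathbf 1$ it gives $\sum b_j=\sum a_i$. On $\{0,1\}$ these two equations are (2.2). By Remark 2.1, the $\mathbf w^j$ are the outputs of an adapted balanced rule.

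As $S_{jk}(-N\mathbf 1)=-N$, telescoping gives $\psi(\mathbf w^j)=\mathbf z^j$. So Theorem 2.1 applies to $f_i\circ\psi$ and $g_j\circ\psi$ with counting measure. After cancelling a common constant, it yields

$$\prod_i\Big(\sum_{\mathbf x}f_i\beta_N\Big)^{a_i}\le\prod_j\Big(\sum_{\mathbf x}g_j\beta_N\Big)^{b_j},\qquad\beta_N(\mathbf x)=\prod_k\binom{2N}{N+x_k}\Big/\binom{2N}{N}.$$

Since $0\le\beta_N\le1$ and $\beta_N\to1$ pointwise, dominated convergence completes the proof. ∎

With two functions on each side, unit exponents, and no randomization, Theorem 5.1 is essentially Theorem 1.3 of [13] for the standard decomposition of $\mathbb Z^n$. That paper also allows other additive orderings and other groups, which we do not treat.

**Corollary 5.1.** *Let $\sum a_i=1$, and let each component of $\mathbf U$ be uniform on $[0,1)$, with any joint law. Nonnegative summable functions satisfying (1.6) obey $\prod_i(\sum f_i)^{a_i}\le\sum g$.*

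*Proof.* Take $l=1$, $b_1=1$, and $S_{1k}(\mathbf t)=\lfloor\sum a_it_i+U_k\rfloor$. Conditions (a) and (b) are clear, and (c) holds because $E\lfloor c+U_k\rfloor=c$ for real $c$. ∎

**Corollary 5.2.** *Suppose nonnegative summable functions on $\mathbb Z^n$ satisfy*

$$\prod_{i=1}^m f_i(\mathbf x^i)\le\prod_{j=1}^m g_j\Big(\Big\lfloor\frac{\mathbf x^1+\cdots+\mathbf x^m+(j-1)\mathbf 1}{m}\Big\rfloor\Big)$$

*for all $\mathbf x^1,\dots,\mathbf x^m$. Then $\prod_i\sum f_i\le\prod_j\sum g_j$.*

*Proof.* Conditions (a) and (b) are clear. Condition (c) is Hermite's identity $\sum_{j=1}^m\lfloor(t+j-1)/m\rfloor=t$ for integer $t$. ∎

The case $m=2$ is the inequality of Klartag and Lehec [17], in the $n$-dimensional form of [13].

*Remark 5.1.* Condition (a) cannot be omitted from Theorem 5.1. For $n=1$ and unit exponents, the outputs $(t_1,\ t_1,\ t_2+t_3-t_1)$ satisfy (b) and (c). Let $f_1=g_1=g_2$ be the indicator of $\{0\}$, let $f_2=f_3$ be that of $\{0,1\}$, and let $g_3$ be that of $\{0,1,2\}$. Then (2.3) holds, while (2.4) would read $4\le3$.
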